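# Unbiased Monte Carlo Evaluation of Certain Real-Time Feynman Integrals

Claude

*Autonomous unpublished manuscript*

Unbiased estimators are constructed for transition amplitudes of the Schrödinger equation between Gaussian wave packets. The potential is real, bounded, and merely measurable. For any fixed number of particles, with time-independent interactions decaying like a sufficiently high power, the variance and the mean cost are finite and grow at most polynomially with the time and the strength of the interaction. For time-dependent potentials of bounded support in $R^d$, such bounds are proved for $d\le3$ and shown to be impossible for $d\ge5$. For $d\ge4$, the best convergence exponent of any Monte Carlo method on the latter class is found to be $2/d$.

## 1. Introduction

Quantum dynamics leads to functional integrals with an oscillating integrand. Let $u$ solve

$$i\,\partial_tu=-\Delta u+V(t,x)u,\qquad u(0)=f,\qquad x\in R^d. \tag{1.1}$$

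The transition amplitude

$$I(V)=\int g(x)\,u(T,x)\,dx \tag{1.2}$$

is formally the integral of $g(x(T))\exp\big(i\int_0^T(|\dot x|^2/4-V)\,dt\big)f(x(0))$ over all paths.

For the heat equation, the corresponding integral is taken with respect to the Wiener measure. Wagner [21] showed that it can be estimated without systematic error from finitely many values of the potential. For a bounded potential, his estimator has finite variance and finite mean cost in every dimension, and no smoothness is required. This idea has led to an extensive theory of unbiased estimation and exact simulation for diffusions (cf. [7, 20, 4, 8]). Wagner noted that cancellations can make the variance exponentially large in $T$, whatever importance sampling is used. He also proposed scattering in random media [9] as a field of application. In the paraxial approximation, such scattering is described by (1.1) with $d=2$.

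In real time there is no underlying path measure [12], and the known probabilistic representations impose structure on the problem. Maslov and Chebotarev [17] require $V$ to be the Fourier transform of a finite measure. This excludes even a square well, and the weights grow exponentially with $T$. The rotation of Doss [13] and the contour methods reviewed in [2] require analyticity. The particle model of [22] treats a spatially discretized equation. Time slicing (cf. [19, 14]) leaves a systematic error.

In this paper we study (1.2) for Gaussian wave packets $f,g$ and real, bounded, measurable potentials. There are three results.

(a) Consider any fixed number of particles with time-independent interactions that decay like a sufficiently high power. Then $I(V)$ has an unbiased estimator whose variance and mean cost grow at most polynomially with $T$ and with the strength of the interaction (Theorem 1). Thus the Monte Carlo rate $n^{-1/2}$ holds for every number of particles. The degree of the polynomial depends on that number.

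(b) Let $V$ depend measurably on time and vanish outside a cube in $R^d$. If $1<p\le2$ and $p(d-2)<d$, there is an unbiased estimator with polynomially bounded $p$th moment and mean cost (Theorem 2). In particular, the variance is finite for $d\le3$.

(c) On the class in (b), every Monte Carlo method using $n$ values of $V$ has worst-case error at least $c(n^2\log n)^{-1/d}$, even if it is biased and adaptive (Theorem 3). Hence the range of $p$ in (b) is sharp apart from its endpoint, and the real-time analogue of Wagner's result is false for $d\ge5$.

We know of no earlier unbiased estimator with finite variance and finite mean cost for real-time amplitudes with general discontinuous potentials.

Section 2 contains a product formula and a bound for complex Gaussian integrals. The estimators are constructed in Sections 3 and 4, and the lower bound is proved in Section 5. Section 6 discusses consequences and limitations.

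## 2. Basic Properties

We write $p_s(x)=(4\pi s)^{-d/2}\exp(-x\cdot x/4s)$, with complex $s$ and $x$. For $\operatorname{Re}s\ge0$, $s\neq0$, this is the kernel of the $L^2$ contraction $e^{s\Delta}$. The packets $f$ and $g$ are $p_1(\cdot-a)$ and $p_1(\cdot-b)$, normalized in $L^2$. The vectors $a,b\in\mathbb C^d$ encode position and momentum. The normalizing factors are at most $(8\pi)^{d/4}$, and Fourier inversion gives $|e^{s\Delta}f|,|e^{s\Delta}g|\le1$ for $\operatorname{Re}s\ge0$. We put $f_t=e^{it\Delta}f$ and $g_t=e^{i(T-t)\Delta}g$.

One unit of cost is charged for a value of a potential, a uniform random number, an arithmetic operation, a comparison, an integer part, or an elementary function. Constants $C,c>0$ may change from line to line.

Let $V$ be a real Borel function with $|V|\le\gamma$. Fix

$$\Lambda\ge2+\gamma+T+T^{-1}+|a|+|b|,\qquad \Gamma=\Lambda^3,\qquad \lambda=(1+\gamma^2/\Gamma^2)^{1/2}.$$

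Let $t_1<\dots<t_k$ be a Poisson process of rate $\Gamma$ on $[0,T]$. It divides this interval into gaps $\tau=(\tau_0,\dots,\tau_k)$. Put $A_j=1-iV(t_j,\cdot)/\Gamma$, so that $|A_j|\le\lambda$, and

$$\Phi(s)=\int g\;e^{s_k\Delta}A_k\cdots e^{s_1\Delta}A_1e^{s_0\Delta}f\,dx. \tag{2.1}$$

The following representation is the shift procedure of [21] with a large shift. A related formula is used for quantum computers in [15].

**Proposition 1.**

(i) $I(V)=E\,\Phi(i\tau)$.

(ii) $E[(k+1)^r\lambda^{rk}]\le C_r\Lambda^{4r}$ *for every* $r\ge1$.

(iii) *Given $k$, any $m\le k$ of the gaps have a joint density bounded by $(k/T)^m$.*

*Proof.* Expand the product of the $A_j$. Increasing $m$-tuples of Poisson points have intensity $\Gamma^m$, so the terms with $m$ factors $V$ give the $m$th term of the Dyson series. This proves (i). Assertion (ii) follows from $\Gamma T\le\Lambda^4$, $\lambda^2\le1+\Lambda^{-4}$, and the Cauchy–Schwarz inequality. Given $k$, the vector $\tau$ is uniform on a simplex, which gives (iii). ∎

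Next let $K$ exceed a constant depending on $d$, and put $h=K^{-14d-22}$. Let $\Pi_1,\dots,\Pi_m$, $1\le m\le K$, be orthogonal projections of $R^d$, and let $U=\bigoplus\ker\Pi_j$. For $z_j\in\operatorname{ran}\Pi_j$, $a',b'\in\mathbb C^d$, and $x=z+u$, consider

$$F(z)=\int_U p_{\sigma_0}(x_1-a')\prod_{j=1}^{m-1}p_{\sigma_j}(x_{j+1}-x_j)\;p_{\sigma_m}(x_m-b')\,e^{-\varepsilon|x|^2}\,du. \tag{2.2}$$

**Proposition 2.** (i) *$F(z)$ extends holomorphically in $(\sigma,\varepsilon)$ to the domain*

$$|\arg\sigma_j-\pi/4|<\pi/3,\qquad \sum|\sigma_j|<K,\qquad|\varepsilon|<K^{-3}, \tag{2.3}$$

*and it can be evaluated there at cost $CK^3$.*

(ii) *Suppose in addition that $|\sigma_j|\ge h$ and $\operatorname{Re}(1/\sigma_j)\ge-h/K$ for all $j$, that $|\varepsilon|\le h/K$, and that $\operatorname{Re}\sigma_0,\operatorname{Re}\sigma_m\ge1/2$. If $\varrho\ge1$ and $|a'|,|b'|,|z_j|\le K\varrho$, then $|F(z)|\le\exp(CK^4\varrho^2)$.*

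*Proof.* Put $D_0x=x_1$, $D_mx=x_m$, and $D_jx=x_{j+1}-x_j$ otherwise. The exponent in (2.2) is $-S(x)/4$, where

$$S(x)=x\cdot Qx-2l\cdot x+\frac{a'\cdot a'}{\sigma_0}+\frac{b'\cdot b'}{\sigma_m},\qquad Q=\sum_j\sigma_j^{-1}D_j^{\mathsf T}D_j+4\varepsilon,$$

and $l\cdot x=a'\cdot x_1/\sigma_0+b'\cdot x_m/\sigma_m$. Let $\|x\|^2=\sum|\sigma_j|^{-1}|D_jx|^2$. The Cauchy–Schwarz inequality gives $|x|\le K\|x\|$. Hence, for complex $x,y$,

$$\operatorname{Re}\big(e^{i\pi/4}\,\bar x\cdot Qx\big)\ge\|x\|^2/4,\qquad|y\cdot Qx|\le2\|x\|\,\|y\|. \tag{2.4}$$

The compression $Q_U$ of $Q$ to $U$ is therefore invertible, and $S$ has a unique stationary point $x^*$ in $z+U_{\mathbb C}$. The extension is

$$F(z)=\prod_j(4\pi\sigma_j)^{-d/2}\,\det(Q_U/4\pi)^{-1/2}\,e^{-S(x^*)/4}. \tag{2.5}$$

It is computed by symmetric Gaussian elimination. By (2.4), all pivots have arguments in $(-3\pi/4,\pi/4)$, and we take their principal square roots. Formula (2.5) agrees with (2.2) whenever $\operatorname{Re}Q$ is positive definite. This proves (i).

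The singular values of $Q_U$ are at least $1/(4K^2)$. So, under (ii), the prefactor in (2.5) is at most $\exp(CK\log K)$ in modulus. Test the stationarity condition against $\overline{x^*-z}$. By (2.4),

$$\|x^*-z\|\le4K|l|+8\|z\|.$$

Since $|l|\le4K\varrho$ and $\|z\|^2\le4K^3\varrho^2/h$, we obtain $|x^*|^2\le CK^5\varrho^2/h$. Testing against $\overline{x^*}-x^*\in U_{\mathbb C}$ gives

$$S(x^*)=\overline{x^*}\cdot Qx^*-2l\cdot\operatorname{Re}x^*+S(0).$$

Consequently,

$$\operatorname{Re}S(x^*)\ge\frac{|x_1^*|^2+|x_m^*|^2}{2K^2}-4K\varrho(|x_1^*|+|x_m^*|)-\frac{8h}{K}|x^*|^2-4K^2\varrho^2\ge-CK^4\varrho^2.$$

This proves (ii). ∎

## 3. Unbiased Estimators for Many-Particle Systems

Fix orthogonal projections $B_1,\dots,B_r$ of $R^d$. We consider

$$V(x)=\sum_{\alpha=1}^rv_\alpha(B_\alpha x),\qquad\sum_\alpha\sup_z\,(1+|z|)^M|v_\alpha(z)|\le\gamma, \tag{3.1}$$

where $v_\alpha$ is a real Borel function on $\operatorname{ran}B_\alpha$. This covers external, pair, and many-body forces among any number of particles. Unequal masses are absorbed by scaling the coordinates.

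**Theorem 1.** *There are $M$ and $\kappa$, depending only on $d$, and $C$, depending also on the projections, with the following property. For every potential (3.1), one can generate from point values of the $v_\alpha$ a random variable $\xi$ such that*

$$E\xi=I(V),\qquad E|\xi|^2\le C\Lambda^\kappa,\qquad E\,\mathrm{cost}(\xi)\le C\Lambda^\kappa.$$

The kernel $p_{i\tau}$ has constant modulus $(4\pi\tau)^{-d/2}$, so the main difficulty comes from short gaps. We move these gaps slightly towards imaginary time, as is done with Feynman parameters in [18]. Since the total time is fixed, the long gaps must move in the direction in which $e^{s\Delta}$ is unbounded. Proposition 2 allows us to return to contractions, up to a small remainder which can itself be estimated without bias.

*Proof. Step 1: finite range.* Draw $k$ as in Section 2. If $k=0$, output the explicit number $I(0)$. Otherwise draw independent $L_1,\dots,L_k\ge0$ with $P(L_j\ge t)=(1+t)^{-M}$. In $A_j$, replace $v_\alpha(z)$ by

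$$v_\alpha(z)(1+|z|)^M\,1\{|z|\le L_j\}.$$

This preserves Proposition 1(i) and the bound $|A_j|\le\lambda$. Put

$$L=\max L_j,\qquad K=K_0(k+\Lambda+L),\qquad h=K^{-14d-22},\qquad\theta=K^{-13},$$

where $K_0$ is a large constant depending on $d$ and the projections.

We condition on $k$ and the $L_j$. It suffices to estimate the mean of $\Phi(i\tau)$ over the simplex without bias, with second moment at most $CK^{12}\lambda^{2k}$ and cost at most $CK^{\kappa'}$, where $\kappa'=\kappa'(d)\ge12$. The theorem then follows from Proposition 1(ii) on taking $M>\kappa'$.

*Step 2: complex times.* Expand each $A_j$ into its $r+1$ terms. Then $\Phi(s)$ is a finite sum of integrals of bounded, compactly supported functions of $z$ against (2.2), with $\varepsilon=0$ and

$$\sigma=(1+s_0,\,s_1,\dots,s_{k-1},\,1+s_k).$$

The term $1$ corresponds to the zero projection. Thus $\Phi$ extends holomorphically to the region given by (2.3).

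Let $\chi(t)=\max(0,h-|t-h|)$ and $\omega_j=(\tau_j-T/(2k+2))_+$. Note that $\sum\omega_j\ge T/2$. Define

$$\eta_j=\theta\,\frac{\omega_j}{\sum_l\omega_l}\sum_l\chi(\tau_l),\qquad s_j(\tau)=i\tau_j+\theta\chi(\tau_j)-\eta_j. \tag{3.2}$$

Then $\sum s_j=iT$, and $s_j=0$ on the face $\tau_j=0$. Use $\tau_1,\dots,\tau_k$ as coordinates, and let $J(\tau)=i^{-k}\det(\partial s_j/\partial\tau_l)_{j,l=1}^k$. The partial derivatives of $s-i\tau$ are $O(\theta)$, so $|J|\le2$.

Add $\delta\in(0,h]$ to every time. The linear homotopy from $i\tau+\delta$ to $s(\tau)+\delta$ stays in the region of holomorphy. The form $\Phi\,ds_1\wedge\dots\wedge ds_k$ is closed. It vanishes along the homotopy of each face, because that face stays in a complex affine space of dimension $k-1$. Stokes' theorem for Lipschitz chains gives

$$E_\tau\,\Phi(i\tau+\delta)=E_\tau\big[J(\tau)\,\Phi(s(\tau)+\delta)\big]. \tag{3.3}$$

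*Step 3: short gaps.* Call $j$ *short* if $1\le j\le k-1$ and $\tau_j\le h$. Then $s_j=(i+\theta)\tau_j$. The function $|p_{s_j}|$ is a multiple of a centred Gaussian density. Its mass and its variance in each coordinate are

$$(|s_j|/\operatorname{Re}s_j)^{d/2}\le(2/\theta)^{d/2},\qquad 2|s_j|^2/\operatorname{Re}s_j\le12h/\theta.$$

Draw independent $y_j$ from these densities, and put $Y=\sum|y_j|$. Since $Y^2\le K\sum|y_j|^2$,

$$E\exp(4K^5Y^2)\le2. \tag{3.4}$$

The importance weight of $y$ is the product of the ratios of $p_{s_j}(y_j)$ to the sampling densities. By Proposition 1(iii), its squared modulus has $\tau$-mean at most

$$\big(1+(2/\theta)^dkh/T\big)^k\le2. \tag{3.5}$$

In (2.1), let $y_j$ be the displacement across the short gap $j$. Subtract $\bar y_j=\sum_{l<j,\ l\text{ short}}y_l$ from the position of the $j$th vertex. Vertices joined by short gaps now merge. This leaves a chain with $m\le k$ vertices and endpoints $a$ and $b-\bar y_k$. Its $l$th vertex carries the product $W_l(x)$ of the factors $A_j(x+\bar y_j)$ merged there.

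For complex $w$ with $|w-1|\le2K^6$, modify this chain in two ways:

- replace each remaining time $s_j$ by $s_j+w\eta_j$;
- insert $e^{-\varepsilon|x|^2}$, with $\varepsilon=whK^{-8}$, at every vertex.

Let $G(w,y)$ be its value, defined by expanding the $W_l$ and using Proposition 2(i). It is holomorphic in $w$.

We check the hypotheses of Proposition 2(ii). If $\eta_j>0$, then $\tau_j\ge K^{-2}$ and

$$s_j+w\eta_j=i\tau_j+(w-1)\eta_j,\qquad|(w-1)\eta_j|\le2hK^{-6}.$$

The reciprocal of this time has real part at least $-8hK^{-2}\ge-h/K$. Every other remaining interior time has modulus at least $h$ and argument in $[\pi/4,\pi/2]$. The conditions on $\varepsilon$ and on the two end times are immediate.

Each term of $W_l$ is bounded by $1$. It depends only on $\Pi_lx$, where $\Pi_l$ projects onto the sum of the ranges of the $B_\alpha$ that occur in the term. Only finitely many such sums exist, so the term vanishes unless $|\Pi_lx|\le C(L+Y)\le K(1+Y)$. We may therefore take $\varrho=1+Y$.

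Choose one of the $(r+1)^k$ terms uniformly, choose $z$ uniformly in a cube of side $2K\varrho$ containing its support, and evaluate (2.5). This gives an unbiased estimator $G_1(w,y)$ of $G(w,y)$, of cost $CK^3$, with

$$|G_1(w,y)|\le\exp\big(K^5(1+Y)^2\big). \tag{3.6}$$

These bounds also hold if $\varepsilon$ is set to $0$ and $\delta\in(0,h]$ is added to all times. With these two changes,

$$\Phi(s+\delta+w\eta)=\int G(w,y)\prod_{j\text{ short}}p_{s_j+\delta}(y_j)\,dy_j.$$

For $1<w<2$ this is Fubini's theorem, since all times have positive real part. By (3.4) and (3.6), both sides are holomorphic for $|w|<3$, so the identity holds at $w=0$. It also bounds $\Phi(s(\tau)+\delta)$ uniformly in $\tau$ and $\delta$. Letting $\delta\to0$ in (3.3), we obtain

$$E_\tau\,\Phi(i\tau)=E_\tau\Big[J(\tau)\int G(0,y)\prod_{j\text{ short}}p_{s_j}(y_j)\,dy_j\Big]. \tag{3.7}$$

*Step 4: return to contractions.* Put $R=K^6$. By Cauchy's formula,

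$$G(0,y)=\frac1{2\pi i}\oint G(w,y)\,e^{w+w^2/R}\,\frac{dw}{w}, \tag{3.8}$$

where the contour bounds the rectangle $-R/2\le\operatorname{Re}w\le1$, $|\operatorname{Im}w|\le R$.

On the left, upper, and lower sides, $|e^{w+w^2/R}|\le e^{-R/4}$. We estimate their contribution by $G_1$ at a uniform point of these sides. By (3.4) and (3.6), the second moment, averaged over $y$, is at most $C\exp(4K^5-K^6/2)\le1$.

On the right side, all times have nonnegative real part, and $\operatorname{Re}\varepsilon=\varepsilon_1:=hK^{-8}$. There $G(w,y)$ is an absolutely convergent chain of contractions, with interior kernels bounded by $h^{-d/2}$.

*Step 5: the right side.* Let

$$Z=(\pi/\varepsilon_1)^{d/2},\qquad q(x)=Z^{-1}e^{-\varepsilon_1|x|^2},\qquad n=\lceil KZ^2h^{-d}\rceil.$$

At each vertex draw $n$ fresh independent points $X_1,\dots,X_n$ from $q$. Start with $u_1=e^{(s_0+w\eta_0)\Delta}f$. If $\sigma_l$ is the time following the $l$th vertex, put

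$$u_{l+1}(x)=\frac1n\sum_{\nu=1}^n\frac{p_{\sigma_l}(x-X_\nu)\,W_l(X_\nu)\,e^{-\varepsilon|X_\nu|^2}\,u_l(X_\nu)}{q(X_\nu)}.$$

At the last vertex, use the propagated final packet in place of the kernel. The result $G_2(w,y)$ has mean $G(w,y)$ and costs at most $CKn^2$.

Write $\|u\|_*^2=\int|u|^2e^{-\varepsilon_1|x|^2}dx$. Given $u_l$, the mean of $u_{l+1}$ has $L^2$ norm at most $\|W_l\|_\infty\|u_l\|_*$. Its variance at each point is at most $n^{-1}h^{-d}Z\|W_l\|_\infty^2\|u_l\|_*^2$. Thus

$$E\|u_{l+1}\|_*^2\le(1+1/K)\,\|W_l\|_\infty^2\,E\|u_l\|_*^2.$$

The last step satisfies the same bound, because the final packet has supremum and $L^2$ norm at most $1$. Hence $E|G_2|^2\le e\lambda^{2k}$. Choosing $w$ uniformly on the right side of (3.8) introduces a weight of modulus at most $CK^6$.

Add the two estimators for the parts of (3.8), and multiply by $J(\tau)$ and by the weight of $y$. By (3.5), the second moment is at most $CK^{12}\lambda^{2k}$. By (3.7), the result is unbiased. Its cost is at most $CK^{\kappa'}$ with $\kappa'$ depending only on $d$, as required in Step 1. ∎

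## 4. Unbiased Estimators for Time-Dependent Potentials

Let $L\ge1$. Let $\mathcal V$ be the class of real Borel functions on $[0,T]\times R^d$ which satisfy $|V|\le\gamma$ and vanish for $x\notin[0,L)^d$. We take $\Lambda\ge L$.

The times can no longer be deformed. We use more spatial points when a gap is short, and make such gaps rare by Russian roulette (cf. the time sampling in [4]).

**Theorem 2.** *Let $1<p\le2$ and $p(d-2)<d$. There are $C$ and $\kappa$, depending only on $d$ and $p$, and an estimator $\xi$ such that, for all $V\in\mathcal V$,*

$$E\xi=I(V),\qquad E|\xi|^p\le C\Lambda^\kappa,\qquad E\,\mathrm{cost}(\xi)\le C\Lambda^\kappa.$$

*In particular, $p=2$ is allowed for $d\le3$.*

*Proof. Step 1: spatial sampling.* Condition on the Poisson times. For $1\le j\le k-1$, let $P_j=\max(1,L^2/\tau_j)$. Arrange these numbers as $P_{(1)}\ge P_{(2)}\ge\cdots$, continuing the list by ones. Put

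$$W=P_{(1)}P_{(2)}P_{(3)}P_{(4)},\qquad B=(k+1)^2\lambda^k.$$

Let $n=r^d$ be the least $d$th power of an integer with

$$n\ge(4L)^d(k+1)B^4W^{d/2}. \tag{4.1}$$

For each $j$, take $n$ pairwise independent points $x_{j\nu}$, uniform in a cube $[0,\ell_j)^d$ with $L\le\ell_j\le4L$. The samples for different $j$ are independent; they will be specified in Step 3. With $c_j=-iV(t_j,\cdot)/\Gamma$, define

$$\mu_j=\frac{\ell_j^d}{n}\sum_\nu c_j(x_{j\nu})\,\delta_{x_{j\nu}},$$

$$u_j(x)=f_{t_j}(x)+\sum_{l<j}\int p_{i(t_j-t_l)}(x-y)\,u_l(y)\,\mu_l(dy),\qquad Y=I(0)+\sum_j\int g_{t_j}u_j\,d\mu_j. \tag{4.2}$$

The quantity $Y$ is affine in each $\mu_j$, and $E\mu_j=c_j\,dx$. Thus its conditional mean is $\Phi(i\tau)$.

*Step 2: conditional variance.* Write each $\mu_j$ as its mean plus a centred part. Then $Y=\sum_SY_S$, where $S$ is the set of indices at which the centred part is taken. These terms are orthogonal.

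By pairwise independence, each centred part has covariance at most $(4L)^d/n$ times the identity on $L^2([0,L)^d)$. For $|S|=s\ge1$, it follows that

$$E|Y_S|^2\le\Big(\frac{(4L)^d}{n}\Big)^s\int\big|u(x_1)\,H_1(x_2,x_1)\cdots H_{s-1}(x_s,x_{s-1})\,v(x_s)\big|^2\,dx, \tag{4.3}$$

with each $x_l$ ranging over $[0,L)^d$. Here $u$, the kernels $H_l$, and $v$ describe the evolution before, between, and after the indices of $S$, with the exact factors $A_j$.

We have $\|u\|_2,\|v\|_2\le\lambda^k$. A free kernel spanning the gap $j$ is bounded by $L^{-d}P_j^{d/2}$. Expand $u$ according to its last interaction. This gives $|u|\le BP_j^{d/2}$, where $j$ is the gap preceding the first index of $S$. If that index is $1$, then simply $|u|\le1$. The function $v$ is treated in the same way. For $s=1$, the integral in (4.3) is thus at most

$$\|u\|_\infty\|v\|_\infty\|u\|_2\|v\|_2\le B^4W^{d/2}.$$

A kernel $H_l$ spanning a single gap is free. If it spans several gaps, expand it according to its first and last interactions, and bound the evolution between them in $L^2$ by $\lambda^k$. This gives

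$$|H_l|\le BL^{-d}(P_jP_{j'})^{d/2},$$

where $j$ and $j'$ are its first and last gaps. For $s\ge2$, at most $2(s-1)$ gaps occur in these bounds, and none occurs twice. The product of their $P_j$ is at most

$$P_{(1)}P_{(2)}\big(P_{(3)}P_{(4)}\big)^{s-2}\le W^{s/2}.$$

The factors $L^{-d}$ absorb the integrations over $x_2,\dots,x_{s-1}$. So the integral in (4.3) is at most $(B^4W^{d/2})^s$ for every $s\ge1$. By (4.1),

$$E\big(|Y|^2\mid\text{times}\big)\le\lambda^{2k}+\sum_{S\ne\emptyset}(k+1)^{-|S|}\le\lambda^{2k}+2. \tag{4.4}$$

*Step 3: fast summation.* Direct evaluation of (4.2) costs $C(k+1)^2n^2$, which is too much. We combine Taylor expansion [3] and the chirp transform [10] with structured samples, in the spirit of [11].

Scale the cube $[0,L)^d$ to the unit cube. Apart from factors depending on one point only, the kernel between $t_l$ and $t_j$ is $e^{-2\pi i\sigma x\cdot y}$, where $\sigma=L^2/(4\pi(t_j-t_l))$. For an integer $q\ge\sigma$, write

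$$x=(X+x')/q,\qquad\sigma y/q=(X'+y')/q,$$

with $X,X'\in\{0,\dots,q-1\}^d$ and $x',y'\in[0,1)^d$. Then

$$\sigma x\cdot y=X\cdot X'/q+x'\cdot(\sigma y/q)+(X/q)\cdot y'.$$

Replace the exponential of the last two terms by its Taylor polynomial of degree $m-1$. The error is at most $(4\pi d)^m/m!$, and the polynomial is a sum of at most $m^{2d}$ products of a function of $x$ and a function of $y$. It remains to sum against $e^{-2\pi iX\cdot X'/q}$.

If $\sigma\le r$, take $q=r$ and use the fast Fourier transform, at cost $Cn\log n$. Since $P_{(2)}\le W^{1/2}\le r$, this covers every pair of times except possibly the closest pair. Unless a time belongs to such an exceptional pair, we use independent points there, with $\ell_j=L$.

For an exceptional pair, take an odd prime $q\in[\sigma,4\sigma]$. Represent $X$ in a basis of the field $\mathbb F_{q^d}$ and $X'$ in the trace-dual basis. Then $X\cdot X'\equiv\operatorname{Tr}(XX')$ modulo $q$. The prime and the bases can be found by random search, using trial division and a standard irreducibility test, at mean cost $C\sqrt q\,(\log q)^C\le Cn(\log n)^C$.

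Let $\nu,\nu'$ run through the $n$ field elements whose coordinates in the first basis lie in $\{0,\dots,r-1\}$. Put

$$X_\nu=\alpha+\beta\nu,\qquad X'_{\nu'}=\alpha'+\beta'\nu',$$

where $\alpha,\beta,\alpha',\beta'$ are independent and uniform in the field. Choose all offsets $x',y'$ independently and uniformly. In the original coordinates this gives two independent samples of pairwise independent points, uniform in cubes of sides $L$ and $Lq/\sigma\le4L$. Points outside $[0,L)^d$ have weight zero and are dropped.

Up to functions of $\nu$ alone and of $\nu'$ alone, $\operatorname{Tr}(X_\nu X'_{\nu'})$ equals $-\operatorname{Tr}(\beta\beta'(\nu-\nu')^2/2)$. The required sum is therefore a convolution on $\{0,\dots,r-1\}^d$, and again costs $Cn\log n$.

Let $\tilde Y$ be the resulting approximation. The expansion of $Y$ has $2^k$ terms. All its kernels, and the total variations of all the $\mu_j$, are bounded by $n$. Hence $m=\lceil C(k+1)\log n\rceil$ ensures $|Y-\tilde Y|\le1/n$.

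With probability $1/n$, compute $Y$ directly and put $Y'=\tilde Y+n(Y-\tilde Y)$. Otherwise put $Y'=\tilde Y$. Then $Y'$ has the same conditional mean as $Y$, and $|Y'-Y|\le1$. Given the times, its mean cost is at most $C(k+1)^Cn(\log n)^C$.

*Step 4: roulette.* The hypothesis on $p$ allows us to choose $\zeta\ge0$ with

$$d/2-1<\zeta<1/(p-1).$$

After drawing the times, output $W^\zeta Y'$ with probability $W^{-\zeta}$. Otherwise output $0$ without computing $Y'$. This defines $\xi$.

By Proposition 1(iii), summed over all sets of at most four gaps,

$$E(W^t\mid k)\le C_t\,((k+1)\Lambda)^C\qquad\text{for }t<1.$$

By (4.4), the $p$th moment involves the exponent $t=\zeta(p-1)<1$. The mean cost involves $t=d/2-\zeta+\delta<1$, where a small $\delta>0$ absorbs the logarithms. Proposition 1(ii) now gives both bounds, and Proposition 1(i) gives $E\xi=I(V)$. ∎

## 5. Limits of Variance Reduction

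We now allow any randomized method which chooses its evaluation points adaptively, and we charge only for values of $V$. The obstruction is a continuous form of the Forrelation problem of Aaronson and Ambainis [1]. We treat it by Gaussian interpolation, which was applied to that problem in [6].

**Proposition 3.** *For $\rho\in[0,1]$, let $\mu$ be a centred Gaussian vector in $R^m$, $m\ge2$, with covariance $\Sigma+\rho H$. Suppose that $H$ has zero diagonal and entries bounded in modulus by $\delta$. Let $Z=\mu+\eta$, where $\eta$ is an independent standard Gaussian vector. If an adaptive randomized algorithm reads at most $n\le m$ coordinates of $Z$ and outputs $X\in[-1,1]$, then*

$$|E_{\rho=1}X-E_{\rho=0}X|\le C\delta n\sqrt{\log m}.$$

*Proof.* We may assume that the algorithm is deterministic and reads $n$ distinct coordinates $z_1,\dots,z_n$. Given $\mu$, the answers $y_j$ have density $\prod_j(2\pi)^{-1/2}\exp(-(y_j-\mu_{z_j})^2/2)$. Put $\Psi(\mu)=E(X\mid\mu)$. Gaussian interpolation and differentiation of this density give

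$$\frac d{d\rho}E_\rho X=\frac12\sum_{\alpha,\beta}H_{\alpha\beta}\,E_\rho\,\partial_\alpha\partial_\beta\Psi=E_\rho(XS),\qquad S=\sum_{l<j}H_{z_lz_j}\eta_{z_l}\eta_{z_j}.$$

Given $\mu$, the variables $\eta_{z_j}$ are independent and standard normal, and $z_j$ is determined by the earlier ones. Hence

$$ES^2\le\sum_jE\max_\beta\Big(\sum_{l<j}H_{z_l\beta}\,\eta_{z_l}\Big)^2.$$

For fixed $\beta$, the inner sum has moment generating function at most $\exp(t^2n\delta^2/2)$. Therefore $ES^2\le Cn^2\delta^2\log m$, and the assertion follows. ∎

Let $e(n)$ be the infimum of $\sup_{V\in\mathcal V}E|\xi-I(V)|$ over all methods which, for every $V\in\mathcal V$, use on average at most $n$ values of $V$.

**Theorem 3.** *Fix $d,a,b,L,T$, and $\gamma>0$.*

(i) *There is $c>0$ such that $e(n)\ge c\,(n^2\log n)^{-1/d}$ for all $n\ge2$.*

(ii) *For $d\ge4$, $e(n)=n^{-2/d+o(1)}$.*

(iii) *If $1<p\le2$ and $p(d-2)>d$, no unbiased estimator has both its $p$th moment and its mean cost bounded on $\mathcal V$. This applies to $p=2$ for all $d\ge5$.*

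*Proof. Step 1: the potentials.* Let $N$ be a large integer. Divide time into intervals of length $N^{-2}$ and $[0,1)^d$ into cubes of side $N^{-1}$. Their products are called cells. For $0\le l<\lfloor TN/3\rfloor$, the *early* cells of block $l$ are those with times in $[3l/N,(3l+1)/N)$. Its *late* cells are those with times in $[(3l+2)/N,(3l+3)/N)$. A block has $N^{d+1}$ cells of each kind.

Fix a smooth function $\psi(r,u)\ge0$, not identically zero and supported in $(0,1)^{1+d}$, such that $\varphi=\partial\psi/\partial u_1$ satisfies $|\varphi|\le1$. Let $\varphi_\alpha$ be $\varphi$ transferred to the cell $\alpha$ by translation and scaling of its arguments. For a small fixed $\varepsilon\le\gamma$, consider

$$V=\varepsilon\sum_\alpha\sin(Z_\alpha)\,\varphi_\alpha\in\mathcal V, \tag{5.1}$$

where $\alpha$ runs through the early and late cells. A value of $V$ depends on at most one $Z_\alpha$.

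Let $\mathcal KF(t)=-i\int_0^te^{i(t-s)\Delta}F(s)\,ds$, regarded as an operator on $L^2([0,T]\times[0,1]^d)$. Its norm is at most $T$. The inhomogeneous local smoothing theorem of Kenig, Ponce, and Vega [16] states that $\nabla_x\mathcal K$ is also bounded on this space.

We have $V=\partial_{x_1}\tilde V$, where $\tilde V$ is supported in the unit cube and $|\tilde V|\le C\varepsilon/N$. Since $Vf_t=\partial_{x_1}(\tilde Vf_t)-\tilde V\partial_{x_1}f_t$, it follows that $\|\mathcal K(Vf_t)\|\le C\varepsilon/N$. In the Dyson series

$$I(V)-I(0)=\sum_{j\ge1}I_j,\qquad I_j=-i\iint g_t\,V\,(\mathcal KV)^{j-1}f_t\,dx\,dt,$$

we thus have, for $\varepsilon T\le1/2$,

$$|I_1|\le C\varepsilon/N,\qquad|I_2|\le C\varepsilon^2/N,\qquad\sum_{j\ge3}|I_j|\le C\varepsilon^3/N. \tag{5.2}$$

The first bound follows by integration by parts.

*Step 2: the quadratic term.* For an early cell $\alpha$ and a late cell $\beta$, put

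$$e_\alpha=\int e^{-is\Delta}(\varphi_\alpha f_s)\,ds,\qquad\overline{e_\beta}=\int e^{it\Delta}(\varphi_\beta g_t)\,dt,\qquad M_{\alpha\beta}=\int\overline{e_\beta}\,e_\alpha\,dx.$$

Both vectors have $L^2$ norm at most $N^{-2-d/2}$. From now on, $\alpha$ and $\beta$ belong to the same block. This pair contributes $-\varepsilon^2M_{\alpha\beta}\sin Z_\alpha\sin Z_\beta$ to $I_2$. Times in the two cells differ by at least $1/N$, so

$$|M_{\alpha\beta}|\le N^{-3d/2-4}. \tag{5.3}$$

Let $(t_\alpha,x_\alpha)$ and $(t_\beta,x_\beta)$ be the lower corners of the cells. Put $\tau=t_\beta-t_\alpha$ and $v=(x_\beta-x_\alpha)/(2N\tau)$. Expanding the phase $|x-y|^2/4(t-s)$ to first order in both cells gives, uniformly,

$$|M_{\alpha\beta}|=N^{-2d-4}(4\pi\tau)^{-d/2}\Big(|f_{t_\alpha}(x_\alpha)\,g_{t_\beta}(x_\beta)|\,|\hat\varphi(v)|^2+O(1/N)\Big),$$

where

$$\hat\varphi(v)=\int\varphi\,e^{i(v\cdot u-|v|^2r)}\,dr\,du=-iv_1\int\psi\,e^{i(v\cdot u-|v|^2r)}\,dr\,du.$$

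This is nonzero for small $v$ with $v_1\ne0$. Also, $N\tau\in[1,3]$, and the packets are bounded away from zero on $[0,T]\times[0,1]^d$. Hence (5.3) is attained up to a constant by a fixed positive fraction of the pairs. Summing over all blocks, we find $\omega\in\{1,i\}$ with

$$\sum(\operatorname{Re}\omega M_{\alpha\beta})^2\ge c\,N\cdot N^{2d+2}\cdot N^{-3d-8}=cN^{-d-5}. \tag{5.4}$$

*Step 3: two distributions.* Regard $L^2(R^d;\mathbb C)$ as a real Hilbert space, and let $G_l,G_l'$ be independent isonormal Gaussian processes on it. For the cells of block $l$, define

$$\mu_\alpha=N^{2+d/2}\,G_l(\omega e_\alpha),\qquad\mu_\beta=N^{2+d/2}\,\big(\rho G_l+\sqrt{1-\rho^2}\,G_l'\big)(e_\beta).$$

Let $Z=\mu+\eta$ as in Proposition 3. The only covariances depending on $\rho$ are

$$\rho H_{\alpha\beta},\qquad H_{\alpha\beta}=N^{d+4}\operatorname{Re}\omega M_{\alpha\beta}.$$

By (5.3), $|H_{\alpha\beta}|\le N^{-d/2}$. Every coordinate of $Z$ has variance at most $2$, and

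$$E_\rho\sin Z_\alpha\sin Z_\beta=e^{-(\operatorname{Var}Z_\alpha+\operatorname{Var}Z_\beta)/2}\,\sinh(\rho H_{\alpha\beta}).$$

When $\rho$ passes from $0$ to $1$, all pairs therefore change $E_\rho\operatorname{Re}\omega I_2$ in the same direction. By (5.4), the total change is at least $c\varepsilon^2/N$. Moreover, $E_\rho I_1=0$.

Put $D=\operatorname{Re}\omega(I(V)-I(0))$, and fix $\varepsilon$ sufficiently small. By (5.2),

$$|D|\le C_1/N,\qquad|E_1D-E_0D|\ge c_1/N. \tag{5.5}$$

*Step 4: conclusion.* Take a method which uses on average at most $n$ values and has worst-case mean error $e$. Let $X$ be $\operatorname{Re}\omega(\xi-I(0))$, clipped to $[-C_1/N,C_1/N]$. If the method asks for more than $n'=\lceil16C_1n/c_1\rceil$ values, stop it and set $X=0$. By Markov's inequality,

$$E_\rho|X-D|\le e+c_1/(8N).$$

Proposition 3 and (5.5) now give

$$\frac{c_1}N\le2e+\frac{c_1}{4N}+\frac CN\,N^{-d/2}\,n\sqrt{\log N}.$$

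Choose $N=\lceil C_2(n^2\log n)^{1/d}\rceil$, with $C_2$ so large that the last term is at most $c_1/(4N)$. Then $e\ge c_1/(4N)$, which proves (i).

The mean of $n$ independent unbiased estimators with bounded $p$th moment, $1<p\le2$, has mean error $O(n^{-1+1/p})$ by the von Bahr–Esseen inequality [5]. Apply this to Theorem 2 and let $p$ increase to $d/(d-2)$. Together with (i), this proves (ii). If $p(d-2)>d$, then $1-1/p>2/d$, and such an estimator would contradict (i). This proves (iii). ∎

## 6. Concluding Remarks

In the setting of Theorem 1, and in that of Theorem 2 for $d\le3$, a real-time amplitude can be computed with statistical error only. Asymptotic confidence intervals are then obtained from independent samples, as in [21].

Multiplying an estimator by the complex conjugate of an independent copy gives an unbiased estimator of the transition probability $|I(V)|^2$. For a random medium with realizations in $\mathcal V$ and $d\le3$, one first draws the medium and then takes conditionally independent copies. This gives unbiased estimators of finite variance for every integer moment of the transition probability.

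Theorem 1 includes all bounded time-independent potentials of bounded support, in every dimension. The obstruction in Theorem 3 is therefore caused by the combination of real time and rapid time dependence. Neither of these alone prevents the rate $n^{-1/2}$.

The exponents obtained here are large, and no simulation studies have been made. The exponent $\kappa$ in Theorem 1 grows with $d$, so the cost is not claimed to be polynomial in the number of particles. The least admissible decay exponent $M$ has not been determined. The endpoint $p=d/(d-2)$ also remains open; it includes the question of finite variance for time-dependent potentials in dimension four.
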